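# One Quantile General Ranking for All Acceptance Ratios, with Asymptotically Optimal Worst-Case Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sei's quantile general index accepts a prescribed fraction α of a multivariate population so that the accepted group has the larger mean in every variable. It is built for one value of α. For every density with finite mean, we construct a single deterministic monotone ranking, in general nonlinear, whose top groups satisfy Sei's equations for all α. It is uniquely determined by a priority measure of full support on the ratios, and a point mass in place of this measure gives back Sei's theorem. We measure efficiency by the geometric mean of the gaps between the two groups, relative to the index tailored to α. If α ranges over an interval of length $L$ on the logit scale, the best worst-case efficiency of a ranking is $(1+o(1))\log L/L$ as $L\to\infty$, in every dimension $d\ge2$. Our ranking attains this value with a priority that does not depend on the distribution. We also characterize the dimension-free guarantees possible on the whole of $(0,1)$, and obtain a universal constant for log-concave densities.

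**Keywords:** general index; nested selection; optimal transport; proportional fairness; unsupervised ranking

## 1. Introduction

Suppose that each member of a population has $d$ scores, all oriented so that high is good, and that a fraction $\alpha$ is to be accepted. Acceptance by the sum of the scores can cause a *reversal*: on some variable, the accepted group has a lower average than the rest. Sei [1] observed this in the Sustainable Development Goals data and showed how to remove it. By his main theorem, if the score vector $x$ has a density and a finite mean, then a convex minimization yields a unique positive weight vector $w$ and a threshold $c$ such that $H=\{w^\top x>c\}$ satisfies

$$P(H)=\alpha,\qquad E[w_ix_i\mid H]-E[w_ix_i\mid H^c]=1\quad(i=1,\dots,d).\tag{1}$$

The function $w^\top x-c$ is the *quantile general index*.

A league table or a waiting list, however, is cut at many places, and one linear index may be unable to serve even two of them. Let $x$ be uniform on the four axis-parallel squares of side $0.2$ whose centres are listed in Table 1. Its mean is zero.

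**Table 1.** Four centres and their scores under the weight $(t,1-t)$, $0\le t\le1$.

| Centre | $(3,-1)$ | $(-1,3)$ | $(1,-4)$ | $(-3,2)$ |
|---|---|---|---|---|
| Score | $4t-1$ | $3-4t$ | $5t-4$ | $2-5t$ |

Unless $|8t-4|\le0.2$, the top quarter is exactly one of the first two squares, which gives a reversal at $\alpha=1/4$. Unless $|10t-6|\le0.2$, the bottom quarter is one of the last two, which gives a reversal at $\alpha=3/4$. No $t$ satisfies both conditions. Using a separate index for each $\alpha$ does not give a ranking either, because the groups need not be nested (see Theorem 4).

In this paper, we prove that (1) can be achieved for all $\alpha$ by the top groups of one ranking, generated by positive weights that vary with the rank (Theorem 1). We then ask how large the gaps between the groups can remain. The question matters because a pure lottery also has no reversal, but its gaps are zero. Theorem 3 determines the best worst-case answer on long intervals of ratios, including the leading constant, and shows that our ranking attains it. Theorems 4–6 treat finitely many ratios, all ratios, and log-concave densities.

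The closest earlier work is [1], together with the objective general index [2] and its nonlinear version [3], which control covariances rather than top groups. Equation (1) is also an equal risk contribution condition for centred expected shortfall. Cetingoz, Fermanian and Guéant [4] prove existence and uniqueness of such weights for a wide class of risk measures, taken one at a time. Monotone rankings along curves are proposed in [5], and nested fractionally Pareto-optimal committees are obtained in [6]. Neither monotonicity nor Pareto optimality excludes reversals.

Several of our tools are borrowed. Our optimality condition is the proportional fairness condition of Nash bargaining [7,8]. Replacing a level-by-level problem by one problem over couplings follows the treatment of quantile regression by Carlier, Chernozhukov and Galichon [9]; see also [10] for transport to a one-dimensional target. Cyclical monotonicity is used to avoid moment conditions as in [11]. Comparing a nested solution with the optimum of each size is the criterion of incremental optimization [12,13]. To our knowledge, the existence theorem and the efficiency bounds below are new.

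Section 2 constructs the ranking, and Section 3 determines its efficiency. Section 4 covers finite samples, and Section 5 lists what remains open. The existence proof and the extremal examples are in Appendix A.

## 2. Quantile General Ranking for Probability Distributions

Let $x\in\mathbb R^d$ have distribution $P$. Throughout, we assume $E|x|<\infty$ and the nondegeneracy condition of [1]:

**(C1)** $w^\top x$ is not almost surely constant for any nonzero $w\ge0$.

Every density satisfies (C1). If (C1) fails, no group can have the larger mean in every variable. By translation we take $E[x]=0$. Vector inequalities are coordinatewise. For $z\ge0$, let $\varphi(z)=(z_1\cdots z_d)^{1/d}$. This function is concave and homogeneous, hence superadditive.

A *ranking* is a random variable $U$, uniform on $(0,1)$ and jointly distributed with $x$. We identify it with the law of $(x,U)$, and call it *deterministic* if it is a function of $x$. The group accepted at ratio $\alpha$ is $\{U\le\alpha\}$. Put

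$$G_U(\alpha)=E[x\,\mathbb I_{\{U\le\alpha\}}],\qquad 
\Delta_U(\alpha)=E[x\mid U\le\alpha]-E[x\mid U>\alpha]=\frac{G_U(\alpha)}{\alpha(1-\alpha)}.\tag{2}$$

The entries of $\Delta_U$ are the *gaps*. The function $G_U$ is continuous on $[0,1]$ and is affine in the law of $(x,U)$. We call $U$ *admissible* if $G_U\ge0$ everywhere.

A *rule* of ratio $\alpha$ is a measurable $q:\mathbb R^d\to[0,1]$ with $E[q(x)]=\alpha$. Define

$$\gamma(\alpha)=\max\{\varphi(E[xq(x)]):\ q\text{ is a rule of ratio }\alpha,\ E[xq(x)]\ge0\}.$$

**Lemma 1.** *For $0<\beta<1$, the maximum $\gamma(\beta)$ is attained and positive. There is an admissible ranking $V$ with*
$$\varphi(G_V(\alpha))=\gamma(\beta)\min\Big\{\frac\alpha\beta,\frac{1-\alpha}{1-\beta}\Big\}.$$

**Proof.** The rules form a weak-* compact set, so the maximum is attained. If it were zero, the convex set of vectors $E[xq]$ would miss the open positive orthant. Separation would give a nonzero $w\ge0$ with $E[w^\top x\,q]\le0$ for all rules. But for small $\varepsilon>0$, the rule $q=\beta+\varepsilon(\mathbb I_{\{w^\top x>0\}}-P(w^\top x>0))$ gives $\varepsilon E[(w^\top x)^+]$, which is positive by (C1).

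To obtain $V$, accept a case with probability $q(x)$, where $q$ is optimal. Place accepted cases uniformly in $(0,\beta)$ and the others uniformly in $(\beta,1)$. □

A *priority* is a Borel probability measure $\pi$ on $(0,1)$.

**Definition 1.** *A ranking $U$ is a* quantile general ranking *for $\pi$ if $G_U>0$ on $(0,1)$ and*

$$\int\sum_{i=1}^d\frac{G_{V,i}(\alpha)}{G_{U,i}(\alpha)}\,\pi(d\alpha)\le d\quad\text{for every admissible }V.\tag{3}$$

By the arithmetic–geometric mean inequality, (3) implies

$$\int\frac{\varphi(G_V(\alpha))}{\varphi(G_U(\alpha))}\,\pi(d\alpha)\le1\quad\text{for every admissible }V.\tag{4}$$

Our first main result shows that such a ranking exists, and that the weights which equalize its gaps also generate it.

**Theorem 1.** *Let $x$ have a finite mean and satisfy (C1), and let $\pi$ be any priority.*

*(i) A quantile general ranking exists, and it can be chosen so that $\varphi\circ G_U$ is concave. Any two quantile general rankings have the same gaps on $\operatorname{supp}\pi$.*

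*(ii) For every quantile general ranking $U$, there are a continuous $w:(0,1)\to(0,\infty)^d$ and a function $C:(0,1)\to\mathbb R\cup\{\infty\}$ such that*

$$E[w_i(\alpha)x_i\mid U\le\alpha]-E[w_i(\alpha)x_i\mid U>\alpha]=1\quad\text{for all }i\text{ and all }\alpha\in(0,1),\tag{5}$$

*and, almost surely,*

$$U\in\operatorname*{argmax}_{0<u<1}\{b(u)^\top x-C(u)\},\quad\text{where}\quad b(u)-b(v)=\int_{[u,v)}\frac{w(\alpha)}{\alpha(1-\alpha)}\,\pi(d\alpha)\quad(u<v).\tag{6}$$

*(iii) Suppose that $x$ has a density. There is a score $S(x)$, nondecreasing in $x$ on a set of probability one, such that for each $\alpha\in\operatorname{supp}\pi$ the group $\{U\le\alpha\}$ is almost surely an upper level set of $S$. This group is the same for all quantile general rankings. In particular, if $\pi$ has full support, the ranking is deterministic and unique.*

**Proof.** Part (i) is proved in Appendix A.

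(ii) Put $w_i=1/\Delta_{U,i}$, which gives (5). Let $\nu$ be the vector measure with components $\nu_i(d\alpha)=\pi(d\alpha)/G_{U,i}(\alpha)$. It is finite on compact subsets of $(0,1)$. Fix $b$ with $b(u)-b(v)=\nu([u,v))$ for $u<v$.

Let $\mu$ be the law of $(x,U)$, and let $I=[a,a']\subset(0,1)$. Consider a ranking $V$ whose law $\mu'$ agrees with $\mu$ outside $\mathbb R^d\times I$. Then $G_V=G_U$ outside $I$, and $G_U$ is bounded away from zero on $I$. Thus $(1-t)\mu+t\mu'$ is admissible for small $t>0$. By (3) and Fubini's theorem,

$$0\ge\int_I(G_V-G_U)^\top d\nu=\int_{\mathbb R^d\times I}x^\top\nu([u,a'])\,d(\mu'-\mu)=\int_{\mathbb R^d\times I}x^\top b(u)\,d(\mu'-\mu).$$

The last step uses that the two restricted measures have the same $x$-marginal.

Let $\eta_I$ be the law of $(x,b(U))$ restricted to the event $\{U\in I\}$. Any measure with the same marginals as $\eta_I$ arises from some $\mu'$ as above: given $(x,y)$, draw $u$ from the conditional law of $U$ given $U\in I$ and $b(U)=y$. Hence $\eta_I$ maximizes $\int x^\top y$ among measures with its marginals.

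An optimal transport plan of finite cost for a continuous nonnegative cost has cyclically monotone support with respect to that cost [14, Theorem 5.10]. We apply this to the cost $r|x|-x^\top y$ on $\{|y|\le r\}$, where $r=\sup_I|b|$. It shows that $\operatorname{supp}\eta_I$ is cyclically monotone in the usual sense. These supports increase with $I$, so their union is cyclically monotone too. By Rockafellar's theorem [15, Theorem 24.8], it lies in the subdifferential of a closed proper convex function $\psi$. Thus $b(U)\in\partial\psi(x)$ almost surely.

Put $C(u)=\psi^*(b(u))$, where $\psi^*$ is the convex conjugate. Fenchel's inequality gives $b(u)^\top x-C(u)\le\psi(x)$, with equality at $u=U$. This is (6).

(iii) A proper convex function is differentiable at Lebesgue-almost every point where it is finite [15, Theorem 25.5]. Hence $b(U)=\nabla\psi(x)$ almost surely. Put $S=\sum_i\partial_i\psi$ and $B=\sum_ib_i$, so that $S(x)=B(U)$. If $\alpha\in\operatorname{supp}\pi$, then $B(u)>B(v)$ whenever $u<\alpha<v$. Therefore $\{U\le\alpha\}$ coincides almost surely with the event that $S(x)$ belongs to the half-line $\bigcup_{u<\alpha}[B(u),\infty)$.

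Suppose that $\nabla\psi(x)=b(u)$ and $\nabla\psi(x')=b(u')$, with $x'\ge x$ and $x'\ne x$. The vector $b(u')-b(u)$ is zero, positive in all coordinates, or negative in all coordinates. Convexity gives $(b(u')-b(u))^\top(x'-x)\ge0$, which excludes the last case. So $S(x')\ge S(x)$.

Finally, let two quantile general rankings have groups $H$ and $H'$ at $\alpha\in\operatorname{supp}\pi$. By (i), their equal mixture is also a quantile general ranking. Its conditional acceptance probability $(\mathbb I_H+\mathbb I_{H'})/2$ must therefore be $0$ or $1$ almost surely, so $H=H'$ almost surely. □

**Example 1.** Let $x\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and let $v>0$ satisfy $v_i(\Sigma v)_i=1$ for all $i$, as in [2]. Rank the cases in decreasing order of $v^\top x$. Then $\Delta_U(\alpha)$ is proportional to $\Sigma v$, so $w(\alpha)$ is proportional to $v$. Each top group maximizes $v^\top G_V(\alpha)$, and hence (3) holds for every $\pi$.

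For a priority with finite support, the ranking is obtained by minimizing a free energy, as in [1]. Let $\pi=\sum_{k=1}^K\pi_k\delta_{\alpha_k}$, with $\alpha_1<\dots<\alpha_K$ and $\pi_k>0$. For $w_k\in(0,\infty)^d$ and $c_k\in\mathbb R$, put

$$\lambda_k=\frac{\pi_k}{\alpha_k(1-\alpha_k)},\qquad g_k=w_k^\top x-c_k,\qquad s_j=\sum_{k\ge j}\lambda_kg_k\quad(1\le j\le K+1).$$

Let $j(x)$ maximize $s_j$, and define the convex function

$$F(w,c)=-\sum_{k}\pi_k\sum_i\log w_{ki}+E\Big[\max_js_j-\sum_k\alpha_k\lambda_kg_k\Big].\tag{7}$$

**Theorem 2.** *If $x$ has a density and a finite mean, then $F$ has a minimizer, and its weights $w_1,\dots,w_K$ are unique. At every minimizer, the nested groups $\{j(x)\le k\}$ satisfy (1) with $\alpha=\alpha_k$ and $w=w_k$.*

**Proof.** Ties among the $s_j$ have probability zero. By dominated convergence,

$$\frac{\partial F}{\partial c_k}=-\lambda_k\big(P(j(x)\le k)-\alpha_k\big),\qquad
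\frac{\partial F}{\partial w_{ki}}=-\frac{\pi_k}{w_{ki}}+\lambda_kE\big[x_i(\mathbb I_{\{j(x)\le k\}}-\alpha_k)\big].$$

Thus stationarity is equivalent to the stated equations.

In the proof of Theorem 1, $b$ and $C$ are constant on each of the $K+1$ intervals cut out by the $\alpha_k$. Their values $b_j$ and $C_j$ are finite, since $U$ falls in each interval with positive probability. Take $w_k=w(\alpha_k)$, and define $c_k$ by $C_j-C_{K+1}=\sum_{k\ge j}\lambda_kc_k$. Then (6) gives $\{U\le\alpha_k\}=\{j(x)\le k\}$ almost surely, so $(w,c)$ is stationary by (5). Uniqueness of the weights follows from the strict convexity of $-\log$. □

For $K=1$, the expression inside the expectation in (7) is the check loss $g^+/\alpha+g^-/(1-\alpha)$. Theorem 1 of [1] is therefore the case $K=1$.

## 3. Efficiency of the Ranking

**Definition 2.** *The* efficiency *of a ranking $U$ at $\alpha$ is $\operatorname{eff}_U(\alpha)=\varphi(G_U(\alpha))/\gamma(\alpha)$ if $G_U(\alpha)\ge0$, and zero otherwise.*

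The efficiency lies in $[0,1]$ and does not depend on the units of the variables. By Theorem 4 with $K=1$, the quantile general index has efficiency one at its own ratio. So, for a density, $\operatorname{eff}_U(\alpha)$ is the geometric mean of the fractions of Sei's gaps that $U$ retains.

In this section we use the quantile general ranking for which $f=\varphi\circ G_U$ is concave. On $\operatorname{supp}\pi$, this choice does not affect the efficiency. Write $\operatorname{logit}\alpha=\log(\alpha/(1-\alpha))$. Our second main result is the following.

**Theorem 3.** *Let $A\subset(0,1)$ be a compact interval whose logit image has length $L$.*

*(i) For each $t>0$, there is a priority of full support, depending only on $A$ and $t$, such that for every $d$ and every $P$ with finite mean satisfying (C1), the quantile general ranking has*
$$\operatorname{eff}_U(\alpha)\ge\frac{t}{L+2t+2+2e^t}\qquad(\alpha\in A).$$
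*Another priority, with support $A$, gives the bound $2/(L+2)$.*

*(ii) As $L\to\infty$, uniformly in $d\ge2$ and in the position of $A$,*
$$\inf_P\ \sup_U\ \inf_{\alpha\in A}\operatorname{eff}_U(\alpha)=\frac{\log L}{L}\Big(1+O\Big(\frac{\log\log L}{\log L}\Big)\Big).$$
*Here $P$ ranges over densities on $\mathbb R^d$ with finite mean, and $U$ over all rankings, random or not. The ranking in (i) with $t=\log(L/\log L)$ attains this asymptotic value.*

The proof uses two comparisons. Since $f$ is concave and nonnegative,

$$f(\beta)\ge f(\alpha)\min\Big\{\frac\beta\alpha,\frac{1-\beta}{1-\alpha}\Big\}.\tag{8}$$

Substituting the ranking of Lemma 1 into (4) and using (8) gives the first comparison:

$$\operatorname{eff}_U(\beta)\ge\int e^{-|\operatorname{logit}\alpha-\operatorname{logit}\beta|}\,\pi(d\alpha).\tag{9}$$

This only yields the order $1/L$. To gain the factor $\log L$, we apply the optimal rule for $\beta$ to a small random part of the population, and insert the cases that it accepts well ahead of position $\beta$.

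**Lemma 2.** *For $0<\beta<1$ and $0<u<v<1$,*

$$\gamma(\beta)\int_{[u,v]}\frac{d\pi}{f}\le\int_{(0,u)}\frac{\pi(d\alpha)}{1-\alpha}+\int_{[u,v]}\max\Big\{\frac\beta\alpha,\frac{1-\beta}{1-\alpha}\Big\}\pi(d\alpha)+\int_{(v,1)}\frac{\pi(d\alpha)}{\alpha}.\tag{10}$$

*Suppose that the logit image of $\pi$ has density $p$. Let $s=\operatorname{logit}\beta$, $t>0$ and $W=[s-t,s+t]$. Then*

$$\operatorname{eff}_U(\beta)\ge\frac{t\,\inf_Wp}{1+\int_{\mathbb R}e^{-|\sigma|}p(\sigma)\,d\sigma+\int_We^{|\sigma-s|}p(\sigma)\,d\sigma}.\tag{11}$$

**Proof.** Let $q$ attain $\gamma(\beta)$, put $z=E[xq]$, and take $0<\varepsilon\le\min\{u,1-v\}/2$. Mark a case with probability $\varepsilon$, independently of $(x,U)$. Define a ranking $V$ as follows.

- A marked case is placed uniformly in $[u-\varepsilon\beta,u]$ with probability $q(x)$, and uniformly in $[v,v+\varepsilon(1-\beta)]$ otherwise.
- The unmarked cases fill the rest of $(0,1)$ in the order given by $U$.

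Let $\kappa_\varepsilon$ be the distribution function of $V$ among the marked cases. Then

$$G_V(\alpha)=(1-\varepsilon)G_U(\alpha')+\varepsilon\theta(\alpha)z,\qquad\alpha'=\frac{\alpha-\varepsilon\kappa_\varepsilon(\alpha)}{1-\varepsilon},$$

where $0\le\theta\le1$, and $\theta=1$ on $[u,v]$. Thus $V$ is admissible. By (8),

$$(1-\varepsilon)f(\alpha')\ge f(\alpha)\big(1-\varepsilon k_\varepsilon(\alpha)\big),\qquad k_\varepsilon(\alpha)=\max\Big\{\frac{\kappa_\varepsilon(\alpha)}{\alpha},\frac{1-\kappa_\varepsilon(\alpha)}{1-\alpha}\Big\}.$$

Superadditivity gives $\varphi(G_V)\ge f\cdot(1-\varepsilon k_\varepsilon)+\varepsilon\gamma(\beta)\mathbb I_{[u,v]}$. By (4), the left side of (10) is at most $\int k_\varepsilon\,d\pi$. We have $k_\varepsilon\le2/\min\{u,1-v\}$. As $\varepsilon\to0$, the function $\kappa_\varepsilon$ tends to $0$ on $(0,u)$, to $\beta$ on $[u,v]$, and to $1$ on $(v,1)$. Dominated convergence proves (10).

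For (11), choose $\operatorname{logit}u=\min\{s-t,0\}$ and $\operatorname{logit}v=\max\{s+t,0\}$. By (8), $f(\beta)/f(\alpha)$ is at least $1-\beta$ for $\alpha\le\beta$, and at least $\beta$ for $\alpha\ge\beta$. So the left side of (10) is at least $t\inf_Wp/\operatorname{eff}_U(\beta)$.

On the right side, write $\sigma=\operatorname{logit}\alpha$. For $\sigma\in W$, the integrand is at most $e^{|\sigma-s|}$. For $\sigma\notin W$, it is at most $1/\max\{\alpha,1-\alpha\}=1+e^{-|\sigma|}$. Indeed, $u\le1/2\le v$, and any $\alpha\in[u,v]$ with $\sigma\notin W$ lies between $\beta$ and $1/2$. □

**Proof of Theorem 3.** (i) Let $[s_0,s_1]$ be the logit image of $A$. Put $m=1/(L+2t+2)$ and

$$p(\sigma)=m\exp\{-\operatorname{dist}(\sigma,[s_0-t,s_1+t])\}.$$

This is a probability density. For $\beta\in A$, the numerator of (11) is $tm$, and the denominator is at most $1+2m+2m(e^t-1)$. This gives the first bound.

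For the second, let the logit image of $\pi$ be $(\delta_{s_0}+\delta_{s_1}+\mathrm{Leb}|_{[s_0,s_1]})/(L+2)$. The right side of (9) then equals $2/(L+2)$ for every $\beta\in A$.

(ii) The lower bound follows from (i) with $t=\log(L/\log L)$. For the upper bound, let $L$ be large, and put $\tau=\log L$ and $R=\tau^2L$. Consecutive points of $\{1/2\}\cup\{R^{-n},1-R^{-n}:n\ge1\}$ are at logit distance at most $\log(R+1)$. Hence $A$ contains at least

$$J=\lfloor L/\log(R+1)\rfloor-1$$

of these points other than $1/2$. Since $J\le L$, Lemma A2 applies to $J$ of them. It gives a density for which every ranking has efficiency less than $(1+13/\tau)/J$ at one of these points. As $\log(R+1)=\log L+O(\log\log L)$, this is the claimed bound. □

For finitely many ratios, the priorities themselves are the guarantees.

**Theorem 4.** *If $\pi=\sum_{k=1}^K\pi_k\delta_{\alpha_k}$, the quantile general ranking has $\operatorname{eff}_U(\alpha_k)\ge\pi_k$ for all $k$. Conversely, for every $K$, $d\ge2$ and $\delta>0$, there are $K$ ratios and a density on $\mathbb R^d$ such that every ranking with nonnegative gaps at these ratios has $\sum_k\operatorname{eff}_U(\alpha_k)<1+\delta$.*

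**Proof.** The first statement follows from (9). The second is Lemma A2 with $J=K$ and $\tau$ large. □

By Theorem 3, no constant efficiency can be guaranteed on all of $(0,1)$. The next theorem identifies the possible rates of decay when the guarantee may not depend on $d$.

**Theorem 5.** *For a nonincreasing $\rho:[0,\infty)\to(0,\infty)$, the following are equivalent.*

*(a) $\displaystyle\int_0^\infty\frac{\rho(s)}{\log(2+s)}\,ds<\infty$.*

*(b) There are $c>0$ and a priority of full support such that, for every $d$ and every $P$ with finite mean satisfying (C1), the quantile general ranking has $\operatorname{eff}_U(\alpha)\ge c\rho(|\operatorname{logit}\alpha|)$ for all $\alpha\in(0,1)$.*

*(c) There is $c>0$ such that every bounded density of compact support, in every dimension, admits some ranking satisfying that inequality.*

For example, $\rho(s)=(1+s)^{-1-\eta}$ can be guaranteed up to a constant for every $\eta>0$, but $\rho(s)=(1+s)^{-1}$ cannot.

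**Proof.** Assume (a). Put $h(s)=\rho(s)/\log(2+s)$ and $p(\sigma)=h((|\sigma|/2-1)^+)/N$, where $N<\infty$ normalizes $p$. Apply (11) with $t=\log(2+|s|)$. On $W$ we have $|\sigma|\le2|s|+2$, so the numerator is at least $\rho(|s|)/N$.

If $|s|\le4$, the last integral in the denominator is at most $e^t\le6$. If $|s|>4$, then $t\le|s|/2$. Since $p$ is a symmetric density that is nonincreasing in $|\sigma|$, we then have $p(\sigma)\le1/(2|\sigma|)\le1/|s|$ on $W$. The integral is therefore at most $2e^t/|s|\le3$. In both cases the denominator is at most $8$, and (b) holds with $c=1/(8N)$.

Clearly (b) implies (c). Assume (c), and put $s_j=\log((2j)!-1)$. Lemma A3 gives $c\sum_{j\le J}\rho(s_j)<3$ for all $J\ge2$. We have $s_1=0$, $s_j\ge j-1$, and

$$s_{j+1}-s_j\le\log(8(j+1)^2)\le5\log(j+1)\le5\log(2+s_j).$$

The integral in (a) is thus at most $5\sum_j\rho(s_j)<\infty$. □

**Theorem 6.** *Let $\pi$ have density $(8\min\{\alpha,1-\alpha\})^{-1/2}$. If $x$ has a log-concave density on $\mathbb R^d$, the quantile general ranking has $\operatorname{eff}_U(\alpha)>1/39$ for all $\alpha\in(0,1)$.*

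**Proof.** By the symmetry $(x,U)\mapsto(-x,1-U)$, it suffices to treat a ratio $a\le1/2$. Put $\beta=\sqrt a$, and let $w$ be the weight in (1) for the ratio $\beta$.

By Prékopa's theorem that marginals of log-concave functions are log-concave [16], $y=w^\top x$ has a log-concave density and a log-concave survival function. Its upper $e^{-t}$-quantile $Q(t)$ is therefore concave. So is

$$h(t)=E[y\mid y>Q(t)]=\int_0^\infty Q(t+r)e^{-r}dr.$$

Since $h(0+)=0$, we have $h(2t)\le2h(t)$.

The arithmetic–geometric mean inequality gives $d\,\varphi(w)\gamma(a)\le a\,h(\log(1/a))$, because an upper level set of $y$ maximizes $E[yq]$ among rules of a given ratio. At the ratio $\beta$, (1) makes that inequality an equality for the half-space, so $\beta h(\log(1/\beta))\le d\,\varphi(w)\gamma(\beta)$. It follows that $\gamma(a)/a\le2\gamma(\beta)/\beta$, that is, $\beta\gamma(\beta)\ge\gamma(a)/2$.

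Apply (10) with $u=a/4$ and $v=1/2$, and write $c=1/\sqrt8$. The right side is at most $2+\beta c\int_u^{\infty}\alpha^{-3/2}d\alpha=2+4c$. By (8), $f\le2f(a)$ on $[u,a]$, and $\pi([u,a])=c\beta$. The left side is therefore at least $c\gamma(a)/(4f(a))$. Hence $\operatorname{eff}_U(a)\ge1/(16+8\sqrt8)>1/39$. □

## 4. Quantile General Ranking for Finite Samples

Parts (i) and (ii) of Theorem 1 and the bounds in Theorem 3(i) need no density. They apply to the empirical distribution of $x_{(1)},\dots,x_{(n)}\in\mathbb R^d$ whenever it satisfies (C1), for instance when the points do not lie on a hyperplane.

**Corollary 1.** *For such a sample, there is a random ordering of the cases with the following properties.*

*(i) Almost surely, case $t$ precedes case $t'$ whenever $x_{(t)}\ge x_{(t')}$ and $x_{(t)}\ne x_{(t')}$.*

*(ii) For each $1\le k<n$, the expected average of the first $k$ cases exceeds that of the others in every variable.*

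*(iii) These expected gaps have efficiency at least $1/(1+\log(n-1))$ for every $k$.*

*With another priority, the bound in (iii) becomes $(1-o(1))\log\log n/(2\log n)$ as $n\to\infty$.*

**Proof.** Apply Theorem 3(i) with $A=[1/n,1-1/n]$, so that $L=2\log(n-1)$. The matrix

$$M_{tj}=P\big((j-1)/n<U\le j/n\mid x=x_{(t)}\big)$$

is doubly stochastic. By Birkhoff's theorem, it is the mean of a random permutation matrix. The expected gaps of this ordering are $\Delta_U(k/n)$, which gives (ii), (iii) and the last statement.

For (i), suppose that $M_{tj}>0$ and $M_{t'j'}>0$ with $j'<j$. Then (6) has maximizers $u$ for $x_{(t)}$ and $u'$ for $x_{(t')}$ with $u'<j'/n<u$. Since $j'/n\in\operatorname{supp}\pi$, we have $b(u)<b(u')$. Adding the two optimality inequalities gives $(b(u)-b(u'))^\top(x_{(t)}-x_{(t')})\ge0$, a contradiction. □

Randomization cannot be removed here, even for one value of $k$, by Example 3 of [1].

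## 5. Discussion

Under the assumptions of Sei's theorem, its equations can be satisfied at every acceptance ratio by one deterministic monotone ranking. Linearity has to be given up, as Table 1 shows. The gaps must also shrink in the worst case, and the quantile general ranking loses asymptotically no more than is unavoidable.

Three questions remain. We have not determined the second-order term in Theorem 3. The necessity part of Theorem 5 uses unbounded dimension, so the exact condition for fixed $d$ may be weaker. Finally, we have not studied statistical estimation or numerical performance on real data, for which (7) is a natural starting point.

## Appendix A. Proofs

### A.1. Proof of Theorem 1(i)

The laws on $\mathbb R^d\times[0,1]$ with marginals $P$ and the uniform distribution form a convex, weakly compact set. On this set, $\mu\mapsto G_\mu(\alpha)$ is continuous for each $\alpha$, because $x$ is uniformly integrable and $\{u=\alpha\}$ is null.

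*Step 1.* Suppose that $\pi$ has full support and $\int|\log(\alpha(1-\alpha))|\,d\pi<\infty$. Consider

$$\mathcal E(\mu)=\int\sum_i\log G_{\mu,i}\,d\pi,$$

with $\log t=-\infty$ for $t\le0$. Since $G_{\mu,i}\le E|x|$, Fatou's lemma shows that $\mathcal E$ is upper semicontinuous. It is finite at the ranking of Lemma 1, so it has a maximizer $U$ with finite value. Then $G_U>0$ holds $\pi$-almost everywhere, and $G_U\ge0$ everywhere by continuity.

For admissible $V$ and $0<t\le1/2$, comparison with the mixture gives

$$\int\sum_i\frac1t\log\Big(1+t\Big(\frac{G_{V,i}}{G_{U,i}}-1\Big)\Big)d\pi\le0.$$

Each summand is at least $-2\log2$. Fatou's lemma as $t\to0$ gives (3), and hence (4).

Suppose that $f=\varphi\circ G_U$ is not concave. Being continuous, it then lies strictly below its chord throughout some interval $(a,a')$. Define $V$ by redrawing $U$ uniformly in $(a,a')$ whenever it falls there. Then $G_V$ is affine on $[a,a']$ and equals $G_U$ elsewhere, so $V$ is admissible. Concavity of $\varphi$ gives $\varphi(G_V)>f$ on $(a,a')$, contradicting (4).

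Thus $f$ is concave. It is nonnegative and not identically zero, so $G_U>0$ on $(0,1)$.

*Step 2.* For general $\pi$, apply Step 1 to the normalization of $\pi|_{[1/n,1-1/n]}+n^{-1}\mathrm{Leb}$, whose total mass $m_n$ tends to one. A subsequence of the resulting rankings $U_n$ converges weakly to a ranking $U$. Then $G_{U_n}\to G_U$ pointwise, so $U$ is admissible and $\varphi\circ G_U$ is concave. For admissible $V$,

$$\int_{[1/n,1-1/n]}\sum_i\frac{G_{V,i}}{G_{U_n,i}}\,d\pi\le d\,m_n.$$

First take $V$ from Lemma 1. Fatou's lemma shows that $G_U>0$ $\pi$-almost everywhere, and concavity extends this to all of $(0,1)$. Fatou's lemma for arbitrary admissible $V$ then gives (3).

*Step 3.* If $U$ and $V$ are both quantile general rankings, adding the two instances of (3) gives

$$\int\sum_i\Big(\frac{G_{V,i}}{G_{U,i}}+\frac{G_{U,i}}{G_{V,i}}-2\Big)d\pi\le0.$$

Hence $G_U=G_V$ $\pi$-almost everywhere, and by continuity on $\operatorname{supp}\pi$. □

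### A.2. Distributions on Which Every Ranking Is Inefficient

The first lemma turns linear equality constraints into pairs of variables.

Let $Z,Y_1,\dots,Y_m$ be mean-zero functions on a finite probability space $\Omega$. Let $\alpha_1,\dots,\alpha_J$ be distinct ratios, and let $v_1,\dots,v_J>0$. Call a family $q_j:\Omega\to[0,1]$ *feasible* if $E[q_j]=\alpha_j$, $E[Y_lq_j]=0$ for all $l$, and $q_j\le q_k$ whenever $\alpha_j<\alpha_k$.

**Lemma A1.** *Assume the following.*

*(a) For each $j$, some event $A_j$ of probability $\alpha_j$ has $E[Z\mathbb I_{A_j}]=v_j$ and $E[Y_l\mathbb I_{A_j}]=0$ for all $l$.*

*(b) Every feasible family has $\sum_jE[Zq_j]/v_j<B$.*

*Then, for each $d\ge2m$, there is a bounded density of compact support on $\mathbb R^d$ such that every ranking with $G_U(\alpha_j)\ge0$ for all $j$ has $\sum_j\operatorname{eff}_U(\alpha_j)<B$.*

**Proof.** Let $\xi$ be uniform on $[-1,1]^d$ and independent of $\omega\in\Omega$. For a positive integer $M$, put

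$$x=(Z+MY_1,\ Z-MY_1,\ \dots,\ Z+MY_m,\ Z-MY_m,\ Z,\dots,Z)^\top+\xi/M.$$

This vector has mean zero and a bounded density of compact support. The rule $P(A_j\mid x)$ shows that $\gamma(\alpha_j)\ge v_j$.

Suppose that for every $M$ some ranking violates the conclusion. Realize it jointly with $(\omega,\xi)$, and put $q_j^M(\omega)=P(U\le\alpha_j\mid\omega)$. Nonnegativity of the paired coordinates of $G_U(\alpha_j)$ gives $M|E[Y_lq_j^M]|\le E|Z|+1$. The arithmetic–geometric mean inequality gives $\varphi(G_U(\alpha_j))\le E[Zq_j^M]+1/M$. A subsequential limit of $(q_j^M)_j$ is therefore feasible and violates (b). □

**Lemma A2.** *Let $\tau\ge2$ and $R\ge\tau^2J$. Let $\alpha_1,\dots,\alpha_J$ be distinct elements of $\{R^{-n},1-R^{-n}:n\ge1\}$. Then the conclusion of Lemma A1 holds for every $d\ge2$, with $B=1+13/\tau$.*

**Proof.** Put $m_j=\min\{\alpha_j,1-\alpha_j\}$. Let $\epsilon_j=1$ if $\alpha_j<1/2$, and $\epsilon_j=-1$ otherwise. Let $n_j$ be the number of $l$ with $\epsilon_l=\epsilon_j$ and $m_l>m_j$. Put $v_j=\tau^{-n_j}$, and note that $m_j\le R^{-n_j-1}\le v_j/R$.

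On $\Omega=\{0,1,\dots,J,*\}$, define probabilities $p_\omega$ and functions $Y$ and $Z$ as follows.

| $\omega$ | $p_\omega$ | $p_\omega Y(\omega)$ | $p_\omega Z(\omega)$ |
|---|---|---|---|
| $0$ | $\frac12\min_jm_j$ | $-1$ | $0$ |
| $j$ | $m_j-p_0$ | $1$ | $\epsilon_jv_j$ |
| $*$ | the remainder | $-(J-1)$ | $-\sum_j\epsilon_jv_j$ |

Both functions have mean zero. Moreover, $p_j\ge m_j/2$, $p_*\ge1-J/R\ge1/2$, and $|p_*Z(*)|\le2$. Condition (a) holds with $A_j=\{0,j\}$ if $\epsilon_j=1$, and with the complement of this set otherwise. All ratios thus compete for the single atom $0$.

Let $(q_j)$ be feasible. Put $r_j=q_j$ if $\epsilon_j=1$, and $r_j=1-q_j$ otherwise. Then

$$E[r_j]=m_j,\qquad E[Yr_j]=0,\qquad E[Zq_j]=\epsilon_jE[Zr_j].$$

The $r_j$ of each sign form a chain. Let $r^+$ and $r^-$ be the largest members of the two chains, or zero if a chain is empty. Nestedness gives $r^++r^-\le1$. Put $t_l=r^+(l)+r^-(l)$. From $E[Yr^\pm]=0$ and $r^\pm(*)\le2/R$, we obtain

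$$\sum_{l=1}^Jt_l\le1+4J/R.$$

We now bound the contribution of each atom to $E[Zq_j]/v_j=\epsilon_jE[Zr_j]/v_j$.

- The atom $0$ and the atoms $l$ with $\epsilon_l\ne\epsilon_j$ contribute at most zero.
- If $\epsilon_l=\epsilon_j$ and $n_l\ge n_j$, the contribution is at most $\tau^{-(n_l-n_j)}t_l$.
- If $\epsilon_l=\epsilon_j$ and $n_l<n_j$, then $r_j(l)\le m_j/p_l\le2R^{-(n_j-n_l)}$. These atoms together contribute at most $2\sum_{n\ge1}(\tau/R)^n\le4\tau/R$.
- The atom $*$ contributes at most $4m_j/v_j\le4/R$.

Summing over $j$ and using $J/R\le\tau^{-2}$ gives

$$\sum_j\frac{E[Zq_j]}{v_j}\le\frac{1+4/\tau^2}{1-1/\tau}+\frac{4(\tau+1)}{\tau^2}\le1+\frac{12}\tau .$$

So (b) holds, and Lemma A1 applies with $m=1$. □

**Lemma A3.** *Let $J\ge2$ and $\alpha_j=1/(2j)!$ for $1\le j\le J$. Then the conclusion of Lemma A1 holds for $d\ge2^{J+1}$, with $B=3$.*

**Proof.** Let $\Omega=\{0,1\}^J$ have independent coordinates with $P(\omega_l=1)=\alpha_l$. Let $Y_1,\dots,Y_m$ be a basis of the orthogonal complement of the affine functions in $L^2(\Omega)$, so that $m<2^J$. Put

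$$v_l=2^{-l},\qquad Z=\sum_l\frac{v_l(\omega_l-\alpha_l)}{\alpha_l(1-\alpha_l)}.$$

Condition (a) holds with $A_j=\{\omega_j=1\}$.

A feasible family has the form $q_j=c_j+\sum_la_{jl}\omega_l$, and then $E[Zq_j]=\sum_lv_la_{jl}$. Also $a_{jl}\le E[q_j\mid\omega_l=1]\le\alpha_j/\alpha_l$.

Set $q_0=1$, so that $c_0=1$ and $a_{0l}=0$. Since $q_{j-1}-q_j\ge0$ at every vertex of the cube,

$$\sum_l(a_{jl}-a_{j-1,l})^+\le c_{j-1}-c_j.$$

Sum over $j$ and use $c_J\ge0$. The numbers $t_l=\max_{0\le j\le J}a_{jl}\ge0$ then satisfy $\sum_lt_l\le1$.

For $l<j$, we have $\alpha_j/\alpha_l\le12^{-(j-l-1)}/(2j(2j-1))$. Therefore

$$\sum_j\frac{E[Zq_j]}{v_j}\le\sum_j\sum_{l\ge j}2^{j-l}t_l+\sum_j\sum_{l<j}2^{j-l}\frac{\alpha_j}{\alpha_l}\le2+\frac{12}5\sum_{j\ge2}\frac1{2j(2j-1)}<3,$$

because the last sum equals $\log2-1/2$. So (b) holds. □
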